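\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amssymb,tikz}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\adj}{adj}

\title{Linear binomials of colored Gaussian cycles of prime and composite length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Davies and Marigliano conjectured that the symmetries of a colored cycle account for all linear binomials in the vanishing ideal of its Gaussian graphical model. We give a short, self-contained proof that the conjecture holds for cycles of length $n\geq 3$ if and only if $n$ is prime. This simplifies and corrects a theorem of Göbel and Misra, according to which it holds for $n=3,5,7$ and fails for all other $n$. One computation with roots of unity treats all prime lengths, and recoloring one vertex of a periodic cycle gives counterexamples of every composite length greater than $4$. We also show that the conjecture fails in every odd composite length even when all edges have the same color.
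\end{abstract}

\maketitle

\section{Introduction}

A Gaussian graphical model consists of the centered normal distributions whose concentration matrix vanishes at the non-edges of a given graph. In \cite{HL}, Højsgaard and Lauritzen refined these models by coloring the graph and requiring that vertices or edges of one color carry equal concentrations. The polynomial equations satisfied by the covariances in the model of a colored graph $\cg$ form its vanishing ideal $I_\cg$. The simplest of these equations are the linear binomials, such as those saying that two covariances coincide.

In \cite{SU}, Sturmfels and Uhler computed algebraic invariants of these models for colored $4$-cycles. In \cite{DM}, Davies and Marigliano observed that symmetries of $\cg$ produce linear binomials in $I_\cg$. They showed that a uniformly colored cycle has no others, and conjectured the same for all colored cycles. The closest work to the present paper is that of Göbel and Misra \cite{GM}. They expand each covariance over the two paths joining its vertices, following Jones and West \cite{JW}, and compare monomials in the resulting tridiagonal determinants case by case. Their main theorem \cite[Theorem 1.1]{GM} states that the conjecture is true for $n$-cycles with $n=3,5,7$, and has counterexamples for $n=4$, $n=6$ and $n\geq 8$. Our main result is the following.

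\begin{theorem}\label{thm:main}
Let $n\geq 3$.
\begin{enumerate}
\item If $n$ is prime and $\cg$ is any colored $n$-cycle, then every linear binomial in $I_\cg$ corresponds to a reflection symmetry of $\cg$.
\item If $n$ is composite, then there is a colored $n$-cycle $\cg$ with no nontrivial symmetry such that $I_\cg$ contains a linear binomial.
\end{enumerate}
\end{theorem}

This proves the assertion of \cite[Theorem 1.1]{GM} for $n=3,5,7$ and for every composite $n$. The remaining lengths are the primes $n\geq 11$, and for these \emph{the assertion is false}: although the theorem and the abstract of \cite{GM} announce counterexamples, part (1) shows that none exist. There is no conflict with the counterexamples constructed in \cite{GM}, all of which have even length or length $9$.

The proof uses neither the path expansion nor any comparison of path determinants. For part (1), we differentiate the given relation at matrices belonging to the uniform coloring, whose eigenvectors are explicit. The same computation covers all primes and all positions of the binomial. For part (2), we use that the cofactors along a row of a matrix do not depend on the diagonal entry of that row.

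Section \ref{sec:prelim} fixes the notation and states the conjecture. Section \ref{sec:prime} proves part (1), and Section \ref{sec:counter} proves part (2). In Section \ref{sec:counter} we also examine the revised conjecture \cite[Theorem 1.2]{GM}, which asserts that the original conjecture holds for all odd cycles with a single edge color. This statement needs a correction as well.

\begin{theorem}\label{thm:revised}
Let $n\geq 3$ be odd. The conjecture of Davies and Marigliano holds for all colored $n$-cycles with a single edge color if and only if $n$ is prime.
\end{theorem}

Section \ref{sec:discussion} records what the method gives in odd composite length and poses a problem.

\section{Preliminaries}\label{sec:prelim}

\textbf{Colored Gaussian cycles}: For $n\geq 3$, the $n$-cycle has vertex set $\Z_n=\Z/n\Z$ and edges $\{v,v+1\}$. We write $A$ for its adjacency matrix. A \emph{colored $n$-cycle} $\cg$ has a color attached to each vertex and each edge, with no color used for both a vertex and an edge.

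\begin{definition}
Let $\cl_\cg$ be the space of real symmetric matrices $K=(k_{uv})_{u,v\in\Z_n}$ in which $k_{vv}$ depends only on the color of $v$, the entry $k_{v,v+1}=k_{v+1,v}$ depends only on the color of $\{v,v+1\}$, and all other entries are zero. The \emph{vanishing ideal} $I_\cg$ consists of the polynomials in the variables $\sigma_{uv}=\sigma_{vu}$ that vanish at $K^{-1}$ for every invertible $K\in\cl_\cg$.
\end{definition}

The space $\cl_\cg$ is spanned by the \emph{indicator matrices} of the colors, which have a $1$ in the positions carrying the given color and a $0$ elsewhere. Those of the vertex colors add up to $\Id$, and those of the edge colors add up to $A$. Thus $\Id,A\in\cl_\cg$ for every coloring. For a linear form $\ell$ in the $\sigma_{uv}$, we write $\ell(M)$ for its value at a symmetric matrix $M$. A \emph{linear binomial} is a form $\alpha\sigma_{ij}+\beta\sigma_{xy}$ with $\alpha,\beta\neq0$ and $\{i,j\}\neq\{x,y\}$. We allow $i=j$ and $x=y$.

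\medskip
\textbf{Symmetries and binomials}: The conjecture compares linear binomials with the following permutations.

\begin{definition}
A \emph{symmetry} of $\cg$ is a permutation $\pi$ of $\Z_n$ whose permutation matrix commutes with every $K\in\cl_\cg$. Equivalently, it is a rotation or reflection of the cycle that preserves all colors. A linear binomial \emph{corresponds to} $\pi$ if it is a scalar multiple of $\sigma_{ij}-\sigma_{\pi(i)\pi(j)}$ for some $i,j$.
\end{definition}

A matrix that commutes with an invertible $K$ also commutes with $K^{-1}$. Hence every binomial corresponding to a symmetry lies in $I_\cg$, as noted in \cite[Proposition 2.2]{DM}. The conjecture is the converse.

\begin{conjecture}[{\cite[Conjecture 4.2]{DM}}]\label{conj}
For a colored $n$-cycle $\cg$, each linear binomial in $I_\cg$ corresponds to some symmetry of $\cg$.
\end{conjecture}

\section{Analysis of cycles of prime length}\label{sec:prime}

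We begin by extracting from a linear relation a condition that can be tested on one color at a time. The argument is the usual first-order perturbation of a resolvent \cite[Chapter II]{Kato}. The case $E=\Id$ is familiar from the study of cospectral vertices \cite{GS}, and the spectrum of $A$ was already used for uniform colorings in \cite[Section 3]{DM}.

\begin{lemma}\label{lem:projection}
Let $\cg$ be a colored cycle, let $\ell\in I_\cg$ be a linear form, and let $\Pi$ be the orthogonal projection onto an eigenspace of $A$. Then $\ell(\Pi E\Pi)=0$ for all $E\in\cl_\cg$. In particular, $\ell(\Pi)=0$.
\end{lemma}

\begin{proof}
For real $t$ outside the spectrum of $A$, put $R_t=(t\,\Id-A)^{-1}$. Since $\Id,A,E\in\cl_\cg$, we have $\ell\big((t\,\Id-A-\varepsilon E)^{-1}\big)=0$ for all small $\varepsilon$. Differentiating at $\varepsilon=0$ gives $\ell(R_tER_t)=0$. Let $\theta$ be the eigenvalue belonging to $\Pi$. By the spectral theorem, $(t-\theta)R_t\to\Pi$ as $t\to\theta$, and so $\ell(\Pi E\Pi)=0$. For the last claim, take $E=\Id$.
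\end{proof}

Let $n$ be odd. As $\zeta$ runs over the $n$th roots of unity, the vectors $(\zeta^v)_{v\in\Z_n}$ form an orthogonal basis of $\mathbb{C}^n$ and are eigenvectors of $A$ with eigenvalues $\zeta+\zeta^{-1}$. Two roots give the same eigenvalue only if they are equal or inverse to each other. Therefore the matrix
\[
C_\zeta=\big(\zeta^{u-v}+\zeta^{v-u}\big)_{u,v\in\Z_n}
\]
is $n$ times the orthogonal projection onto an eigenspace of $A$ ($2n$ times if $\zeta=1$). We may thus apply Lemma \ref{lem:projection} with $C_\zeta$ in place of $\Pi$.

\begin{theorem}\label{thm:prime}
Let $\cg$ be a colored cycle of prime length $n\geq3$. Then every linear binomial in $I_\cg$ corresponds to a reflection symmetry of $\cg$.
\end{theorem}

\begin{proof}
Let $\ell=\alpha\sigma_{ij}+\beta\sigma_{xy}$ be a linear binomial in $I_\cg$.

\smallskip
\textbf{1) Finding the reflection.} From $\ell(C_1)=0$ we get $\alpha+\beta=0$, so we may take $\ell=\sigma_{ij}-\sigma_{xy}$. For a primitive $n$th root of unity $\zeta$, the equation $\ell(C_\zeta)=0$ reads $\zeta^{i-j}+\zeta^{j-i}=\zeta^{x-y}+\zeta^{y-x}$, whence $i-j=\pm(x-y)$ in $\Z_n$. Exchanging $x$ and $y$ if necessary, we have $i+y=j+x$. Since $2$ is invertible in $\Z_n$, we can shift the vertex labels so that this common sum is $0$. Then
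\[
\ell=\sigma_{ij}-\sigma_{-j,-i},
\]
and $s=i+j$ is nonzero in $\Z_n$ because the two variables are distinct. It remains to prove that the reflection $v\mapsto -v$ preserves every color.

\smallskip
\textbf{2) The reflection preserves the colors.} Let $E$ be the indicator matrix of a color, and put $f(w)=\sum_{u+v=w}E_{uv}$ for $w\in\Z_n$. For every $n$th root of unity $\zeta$,
\begin{align*}
(C_\zeta EC_\zeta)_{ij}
&=\sum_{u,v}E_{uv}\,(\zeta^{i-u}+\zeta^{u-i})(\zeta^{v-j}+\zeta^{j-v})\\
&=\sum_{u,v}E_{uv}\big(\zeta^{(i-j)-(u-v)}+\zeta^{(u-v)-(i-j)}\big)
 +\sum_w f(w)\big(\zeta^{s-w}+\zeta^{w-s}\big).
\end{align*}
Replacing $(i,j)$ by $(-j,-i)$ keeps $i-j$ fixed and changes $s$ to $-s$. Subtracting the two expressions and using Lemma \ref{lem:projection}, we obtain
\begin{equation}\label{eq:key}
0=\ell(C_\zeta EC_\zeta)=(\zeta^{s}-\zeta^{-s})\sum_{w=0}^{n-1}\big(f(-w)-f(w)\big)\zeta^{w}.
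\end{equation}
As $n$ is an odd prime and $s\neq0$, the first factor is nonzero for $\zeta\neq1$. So the sum vanishes for all $\zeta\neq1$, and it plainly vanishes for $\zeta=1$. A polynomial of degree less than $n$ with $n$ roots is zero, and hence $f(-w)=f(w)$ for all $w$.

Since $n$ is odd, we have $f(2v)=E_{vv}$ for a vertex color and $f(2v+1)=2E_{v,v+1}$ for an edge color. In the first case we conclude that $E_{-v,-v}=E_{vv}$, and in the second that $E_{-v-1,-v}=E_{v,v+1}$. Thus $v\mapsto-v$ preserves the color.
\end{proof}

\begin{example}
Suppose that $\sigma_{02}-\sigma_{35}\in I_\cg$ for a colored $7$-cycle $\cg$. Here $i+y=j+x=5$, so in the original labels the symmetry found above is $v\mapsto5-v$. It fixes the vertex $6$ and exchanges $0$ with $5$, $1$ with $4$, and $2$ with $3$.
\end{example}

\section{Counterexamples to Conjecture \ref{conj} and to its revision}\label{sec:counter}

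The $9$-cycle counterexamples in \cite[Section 4]{GM} are periodic except for one edge with a color of its own. We borrow the idea of a single defect, but place it at a vertex, which makes the relation immediate.

\begin{lemma}\label{lem:recolor}
Let $n=dm$ with $m\geq3$, and let $\ch$ be a colored $n$-cycle for which the rotation $v\mapsto v+d$ is a symmetry. Obtain $\cg$ from $\ch$ by giving the vertex $0$ a new color. Then $\sigma_{0,d}-\sigma_{0,-d}$ is a linear binomial in $I_\cg$, and the only possible nontrivial symmetry of $\cg$ is $v\mapsto-v$.
\end{lemma}

\begin{proof}
The two variables are distinct because $0<2d<n$. Let $K\in\cl_\cg$ be invertible, and let $K'\in\cl_\ch$ be the matrix obtained by replacing the entry $k_{00}$ with $k_{dd}$. The matrix $K'$ is symmetric and invariant under the rotation, hence so is its adjugate. This gives
\[
\adj(K')_{0,d}=\adj(K')_{-d,0}=\adj(K')_{0,-d}.
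\]
Row $0$ of the adjugate of a matrix does not depend on the $(0,0)$ entry of that matrix. Therefore $\adj(K)_{0,d}=\adj(K)_{0,-d}$, and dividing by $\det K$ proves the first claim. The second holds because a symmetry of $\cg$ must fix $0$, the only vertex of its color.
\end{proof}

\begin{theorem}\label{thm:composite}
For every composite $n$ there is a colored $n$-cycle $\cg$ with no nontrivial symmetry such that $I_\cg$ contains a linear binomial.
\end{theorem}

\begin{proof}
If $n>4$, write $n=dm$ with $d\geq2$ and $m\geq3$. Color all vertices yellow, and color the edge $\{v,v+1\}$ blue if $d$ divides $v$ and green otherwise. Then recolor the vertex $0$ red, as in Figure \ref{fig} (left). The reflection $v\mapsto-v$ sends the blue edge $\{0,1\}$ to the green edge $\{-1,0\}$, so Lemma \ref{lem:recolor} gives the claim.

For $n=4$ we use the example from \cite[Section 4]{GM}. Its concentration matrices are
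\[
K=\begin{pmatrix} a&p&0&r\\ p&b&q&0\\ 0&q&a&p\\ r&0&p&b\end{pmatrix},
\qquad\text{with}\qquad
\adj(K)_{01}=p\,(p^2-ab-qr)=\adj(K)_{23},
\]
where rows and columns are indexed by $0,1,2,3$. Hence $\sigma_{01}-\sigma_{23}\in I_\cg$. A symmetry preserves $\{1,2\}$, the only edge of its color. The endpoints of this edge have different colors, so the symmetry fixes both of them and is the identity.
\end{proof}

Theorems \ref{thm:prime} and \ref{thm:composite} together are Theorem \ref{thm:main}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.75]
\foreach \v/\col in {0/blue,1/green,2/blue,3/green,4/blue,5/green}
  \draw[\col,very thick] ({90-60*\v}:2) -- ({30-60*\v}:2);
\foreach \v/\col in {0/red,1/yellow,2/yellow,3/yellow,4/yellow,5/yellow}{
  \node[draw,circle,fill=\col] at ({90-60*\v}:2) {};
  \node at ({90-60*\v}:2.65) {\small $\v$};}
\begin{scope}[xshift=8cm]
\foreach \v in {0,...,8}
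  \draw[blue,very thick] ({90-40*\v}:2) -- ({50-40*\v}:2);
\foreach \v/\col in {0/red,1/black,2/yellow,3/yellow,4/black,5/yellow,6/yellow,7/black,8/yellow}{
  \node[draw,circle,fill=\col] at ({90-40*\v}:2) {};
  \node at ({90-40*\v}:2.65) {\small $\v$};}
\end{scope}
\end{tikzpicture}
\caption{Two colored cycles with no nontrivial symmetry. Their vanishing ideals contain $\sigma_{02}-\sigma_{04}$ (left) and $\sigma_{03}-\sigma_{06}$ (right).}\label{fig}
\end{figure}

\subsection{The revised conjecture}
When the period is at least $3$, the vertex colors alone can rule out the reflection.

\begin{proof}[Proof of Theorem \ref{thm:revised}]
For prime $n$, apply Theorem \ref{thm:prime}. If $n$ is odd and composite, write $n=dm$ with $d,m\geq3$. Color all edges blue, and color the vertex $v$ black if $v\equiv1\pmod d$ and yellow otherwise. Then recolor the vertex $0$ red, as in Figure \ref{fig} (right). As $d\geq3$, the reflection $v\mapsto-v$ sends the black vertex $1$ to the yellow vertex $-1$. By Lemma \ref{lem:recolor}, the cycle has no nontrivial symmetry and its vanishing ideal contains a linear binomial.
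\end{proof}

These cycles fall under Case II of the argument for the revised conjecture in \cite[Section 4.1]{GM}, which is not written out there. In that case the paths whose determinants enter the two covariances are colored identically. This does not force a symmetry: in our examples the vertex $0$ lies on none of those paths, so its color is free.

\section{Discussion and open problems}\label{sec:discussion}

Beyond the fact that $n$ is odd, the proof of Theorem \ref{thm:prime} uses primality only to cancel the factor $\zeta^s-\zeta^{-s}$ in \eqref{eq:key}. For this it is enough that $2s=i+j-x-y$ be coprime to $n$. So for every odd $n$, a binomial $\sigma_{ij}-\sigma_{xy}\in I_\cg$ with $\gcd(i+j-x-y,\,n)=1$ corresponds to a reflection symmetry. For the binomials used in the proof of Theorem \ref{thm:revised}, this greatest common divisor is the period $d$.

Lemma \ref{lem:recolor} does not produce all counterexamples, as the constructions in \cite{GM} show. We therefore end with the following question.

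\begin{problem}
For composite $n$, describe the colored $n$-cycles whose vanishing ideal contains a given binomial $\sigma_{ij}-\sigma_{xy}$.
\end{problem}

\end{document}
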